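# SGD with Large Learning Rates: A Short Proof via the Reciprocal Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emmanouilidis, Xu, Tarmoun, MacDonald and Vidal recently proved that SGD with any constant stepsize, run on the cross-entropy loss with separable data, becomes permanently stable with high probability and then converges at rate $\mathcal O(1/(\eta t))$. A stepsize proportional to the horizon $T$ therefore gives loss $\mathcal O(T^{-2})$. We give a short, self-contained proof that covers linear predictors and two-layer networks at once. Entrance into the low-loss region follows from the classical perceptron calculation. Afterwards, one supermartingale keeps the reciprocal loss $1/L$ above a rising line, which gives stability and the rate together. The conclusions are also stronger: the rate holds at all times simultaneously, and its constant does not depend on the failure probability.

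**Keywords:** Large stepsizes, SGD, perceptron, supermartingales

## 1 Introduction

Stochastic gradient descent (SGD),
$$W_{t+1}=W_t-\eta g_t,\qquad \mathbb E[g_t\mid W_t]=\nabla L(W_t),$$
is usually analyzed under a cap on $\eta$ set by the curvature of $L$. Neural networks are often trained at or above this cap, at the *Edge of Stability* (Cohen et al., 2021). For separable classification, exceeding the cap provably helps. Curvature shrinks with the loss, so every stepsize is eventually stable, and from then on a larger one makes faster progress. In this way Wu et al. (2024) obtained a $\widetilde{\mathcal O}(T^{-2})$ rate for full-batch gradient descent (GD) on logistic regression. They asked whether SGD also gains from large stepsizes.

Emmanouilidis et al. (2026b) showed that, on a finite training set, it does. Their proof follows the loss itself. Stability comes from one auxiliary process and the rate from another, and both rest on estimates imported from an earlier paper (Emmanouilidis et al., 2026a). The argument is then repeated for two-layer networks. This suggests a question:

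> *Can one inequality explain both permanent stability and the rate?*

It can, if one follows $1/L$. The intuition is that, at low loss, a step changes $1/L$ by $\mathcal O(\eta n)$ and increases it on average by $\Omega(\gamma^2\eta)$, where $n$ is the sample size and $\gamma$ the margin. Neither scale depends on the current loss. So $1/L$ behaves like a random walk with upward drift, and such a walk, given a head start, is likely to stay above a rising line forever.

**Our contributions.**

1. **One supermartingale for the stable regime.** Stability and the rate become a single line-crossing estimate. No localization of the logits, killed process or recursion for expected losses is needed.
2. **Entrance by the perceptron argument.** We compare the growth of $\|W_t\|$ with the progress along the separating direction. This uses neither convexity nor a regret bound.
3. **One proof for both models.** The argument uses four properties of the margins. They are immediate for linear predictors and take a few lines to check for networks.
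4. **Stronger guarantees.** The rate is uniform in time, and both the rate and the entrance time improve by a factor $1/\delta$, where $\delta$ is the failure probability.

The proofs use only calculus and conditional expectation. No lemma is imported.

## 2 Problem Setup & Assumptions

The data are $(x_i,y_i)\in\mathbb R^d\times[K]$ for $i\in[n]$, with $K\ge2$. For a predictor $f(x;W)\in\mathbb R^K$, set
$$L(W)=\frac1n\sum_{i=1}^n\ell_i(W),\qquad \ell_i(W)=\ln\sum_{j=1}^Ke^{f_j(x_i;W)}-f_{y_i}(x_i;W).$$
Until Section 5, $f(x;W)=W^\top x$ with $W\in\mathbb R^{d\times K}$. Matrices carry the Frobenius norm and inner product. From a fixed $W_0$, the algorithm runs
$$W_{t+1}=W_t-\eta g_t,\qquad g_t=\frac1b\sum_{i\in\mathcal B_t}\nabla\ell_i(W_t),\tag{SGD}$$
where each batch $\mathcal B_t$ is a list of $b$ fresh, independent, uniform indices from $[n]$.

**Assumption 2.1 (Bounded and separable data).** All $\|x_i\|\le1$. For some $\gamma>0$ and some $W_*\in\mathbb R^{d\times K}$ of norm one, $(W_*^\top x_i)_{y_i}-(W_*^\top x_i)_j\ge\gamma$ whenever $j\ne y_i$.

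## 3 Prior State of the Art

Put $\gamma_0=\min\{\gamma,1\}$ and $\rho=1+2n/(b\gamma_0^2)$. Emmanouilidis et al. (2026a) introduced the stable set
$$\mathcal S=\{W:L(W)\le\tilde L\},\qquad \tilde L=\min\Big\{\frac1{16\eta\rho},\ \frac1{\sqrt2\,n\eta},\ \frac1n\Big\},$$
on which the loss decreases in conditional expectation. They bounded the time SGD needs to reach $\mathcal S$, and to come back after leaving it. The main theorem of the sequel shows that, from a lower level, SGD is unlikely to leave at all. We state it for $W_0=0$, the convention of the lemmas it relies on.

**Theorem 3.1 (Emmanouilidis et al., 2026b, Theorem 4.1).** Under Assumption 2.1, fix $\eta>0$, $b\ge1$, $\delta\in(0,1)$ and a time $T$. Let $\tau_\delta=\inf\{t:L(W_t)\le\delta\tilde L/3\}$. With probability at least $1-\delta$:

1. $\tau_\delta=\widetilde{\mathcal O}\big((1+\eta)/(\gamma_0^2\eta\delta^2\tilde L)\big)$;
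2. $W_t\in\mathcal S$ for all $t\ge\tau_\delta$;
3. if $T>\tau_\delta$, then $L(W_T)\le24/\big(\gamma_0^2\eta\delta(T-\tau_\delta)\big)$.

They deduce that $L(W_T)\le48/(\delta\gamma_0^2cT^2)$ when $\eta=cT$, for small $c$ and large $T$ (their Corollary 4.2). They also prove both results for two-layer networks (their Theorem 5.3 and Corollary 5.4). We know of no other proof of these four statements, and we recover all of them below.

## 4 Convergence Guarantees

We keep the same stable set and leave the entrance level free. Throughout, $\Lambda=1+\ln(2/\delta)$.

**Theorem 4.1.** Under Assumption 2.1, fix $\eta>0$, $b\ge1$, $\delta\in(0,1)$ and $0<\varepsilon\le\tilde L/\Lambda$. Let $\tau=\inf\{t:L(W_t)\le\varepsilon\}$. With probability at least $1-\delta$, both of the following hold.

1. **Entrance.** We have $\tau<N$, where
$$N=\Big\lceil\frac8\varepsilon\max\{A,\Lambda\}\Big\rceil,\qquad A=\frac{2\big(1+\eta+\|W_0\|+\ln(8K/\varepsilon)\big)}{\gamma_0^2\eta}.$$
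2. **Stability and rate.** For every $t\ge\tau$,
$$\frac1{L(W_t)}\ \ge\ \frac1{\tilde L}+\frac{\gamma_0^2\eta}{5}\,(t-\tau).\tag{1}$$

To recover Theorem 3.1, take $W_0=0$ and $\varepsilon=\delta\tilde L/3$, so that $\tau=\tau_\delta$. This level is allowed because $\Lambda\le2/\delta$. Since $\ln\eta\le\eta$ and $\eta\tilde L\le1/16$,
$$N=\mathcal O\Big(\frac{1+\eta}{\gamma_0^2\eta\,\delta\tilde L}\,\ln\frac{K}{\delta\eta\tilde L}\Big),$$
which is item 1 with $\delta$ in place of $\delta^2$. Keeping only the first term on the right of (1) gives item 2. Keeping only the second gives item 3, for all $T>\tau_\delta$ at once and with $5$ in place of $24/\delta$.

The highest allowed level, $\varepsilon=\tilde L/\Lambda$, gives acceleration with polylogarithmic dependence on $1/\delta$.

**Corollary 4.2.** Under Assumption 2.1, fix $b\ge1$ and $\delta\in(0,1)$. Let $M=\max\{16\rho,\sqrt2\,n\}$ and $B=\|W_0\|+\ln(8KM\Lambda)$. Suppose that
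$$0<c\le\frac{\gamma_0^2}{128M\Lambda^2},\qquad T\ge\max\Big\{\frac{64M\Lambda B}{\gamma_0^2},\ \frac n{Mc}\Big\}.$$
Then SGD with $\eta=cT$ satisfies, with probability at least $1-\delta$,
$$L(W_T)\le\frac{10}{\gamma_0^2\,c\,T^2}.$$

## 5 Large Stepsizes in Two-Layer Neural Networks

Now let
$$f(x;W)=\frac1m\sum_{r=1}^ma_r\,\phi(x^\top W^{(r)}),$$
with fixed signs $a_r\in\{\pm1\}$, trainable blocks $W^{(r)}\in\mathbb R^{d\times K}$, and $\phi$ applied entrywise. SGD is run with stepsize $m\eta$. The assumption and threshold below are those of Emmanouilidis et al. (2026b).

**Assumption 5.1 (Activation).** The derivative $\phi'$ exists and is $\tilde\beta$-Lipschitz. For some $\alpha\in(\frac1{1+\gamma},1)$ and $\kappa>0$, we have $\alpha\le\phi'(z)\le1$ and $|\phi(z)-z\phi'(z)|\le\kappa$ for all $z$.

Set $\tilde\gamma_0=\min\{\alpha\gamma-(1-\alpha),1\}>0$, $\tilde\rho=1+2n/(b\tilde\gamma_0^2)$, and
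$$\tilde L^{NN}=\min\Big\{\frac1{16\eta(1+\tilde\beta)\tilde\rho},\ \frac1{\sqrt2\,n\eta},\ \frac1{2ne^{\kappa+2}}\Big\}.$$

**Theorem 5.2.** Under Assumptions 2.1 and 5.1, Theorem 4.1 holds for the network with $\gamma_0$, $\tilde L$ and $\|W_0\|$ replaced by $\tilde\gamma_0$, $\tilde L^{NN}$ and $2\kappa+\|W_0\|/\sqrt m$, respectively.

The choice $\varepsilon=\delta\tilde L^{NN}/3$ recovers the network version of Theorem 3.1 exactly as in Section 4.

**Corollary 5.3.** Under Assumptions 2.1 and 5.1, Corollary 4.2 holds for the network with the same replacements and with $M=\max\{16(1+\tilde\beta)\tilde\rho,\sqrt2\,n\}$. Its conclusion reads $L(W_T)\le10/(\tilde\gamma_0^2cT^2)$.

## 6 Conclusion

Two classical arguments account for large-stepsize acceleration of SGD on separable data. The perceptron calculation limits how long the loss can stay high. A line-crossing estimate for $1/L$ then gives stability and the rate. We do not claim that the entrance time is optimal. Much shorter transition times are known for full-batch GD (Appendix B), and it would be interesting to find stochastic analogues.

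## Appendix A: Proof Roadmap

| Step | Emmanouilidis et al. (2026b) | This paper |
|---|---|---|
| Entrance | Imported bound on an averaged surrogate loss, inversion of $\ln t/t$, a second surrogate | Perceptron calculation (Lemma C.1) |
| One step | Imported self-bounding and moment lemmas, localization of logits, samplewise Taylor expansion | Global bounds on $\ln L$ (Lemmas C.2 and C.3) |
| Stability | Stopped loss process, maximal inequality | One supermartingale (Section C.3) |
| Rate | Killed process, Jensen's inequality, nonlinear recursion, Markov's inequality at a random horizon | Same event as stability |
| Networks | Further imported lemmas, argument repeated | Four conditions checked (Appendix D) |

## Appendix B: Additional Related Work

**Perceptron arguments.** Lemma C.1 adapts the proof of Novikoff (1962), which Brutzkus et al. (2018) carried over to leaky networks. Wu et al. (2024) use the perceptron lower bound on $\|W_t\|$ to control the transition time, with an upper bound that comes from convexity and a split comparator. Their Theorem 4 also bounds the average error of SGD with logarithmic dependence on $1/\delta$. Our entrance argument follows their outline, but bounds $\|W_t\|$ directly. Tyurin (2025) identifies the infinite-stepsize limit of GD with a batch perceptron.

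**The logarithm and the reciprocal of the loss.** For binary logistic regression, smoothness of $\ln L$ is known; see, for example, Kale et al. (2026). Lemma C.2 is the same computation for multiclass, nonlinear margins. Telescoping reciprocals is standard for GD (Nesterov, 2018), and Cai et al. (2024) prove a log-free $\mathcal O(1/(\eta t))$ rate for large-stepsize GD on two-layer networks.

**Stochastic optimization.** Exponential supermartingales are a classical tool for crossing probabilities (Ville, 1939; Hajek, 1982). Our contribution is to apply one to $1/L$, with the stability threshold itself as the exponential parameter. The elementary estimates of Section C.1, the effective margin and the direction $U$ of Appendix D come from Emmanouilidis et al. (2026a,b), and we rederive what we need. Conditions (M1), (M3) and (M4) below are modeled on those of Cai et al. (2024). SGD on separable data is studied with small constant stepsizes by Nacson et al. (2019), and with adaptive ones by Kale et al. (2026).

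**Transition times for GD.** For binary logistic regression, Crawshaw and Liu (2026) sharpen the transition time in dimension two. Gong and Li (2026) obtain a bound polylogarithmic in $\eta$ in any fixed dimension.

## Appendix C: Proof for Cross-entropy Loss

### C.1 Notation

For $j\ne y_i$, define the margin $h_{ij}(W)=f_{y_i}(x_i;W)-f_j(x_i;W)$. We use only the following properties, for a fixed unit vector $U$, constants $\gamma_0\in(0,1]$ and $\beta,\kappa\ge0$, and all $W$:

- **(M1)** $\|\nabla h_{ij}(W)\|\le\sqrt2$.
- **(M2)** $\langle\nabla h_{ij}(W),U\rangle\ge\gamma_0$.
- **(M3)** $\langle\nabla h_{ij}(W),W\rangle\le h_{ij}(W)+2\kappa$.
- **(M4)** $\nabla h_{ij}$ is $\beta$-Lipschitz.

For linear predictors, $h_{ij}(W)=\langle W,x_i(e_{y_i}-e_j)^\top\rangle$, so these hold with $U=W_*$ and $\beta=\kappa=0$. We carry $\beta$ and $\kappa$ only for use in Appendix D. Accordingly, with $\rho=1+2n/(b\gamma_0^2)$, we prove Theorem 4.1 for any threshold
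$$0<\tilde L\le\min\Big\{\frac1{16\eta(1+\beta)\rho},\ \frac1{\sqrt2\,n\eta},\ \frac1n\Big\},\tag{2}$$
and with $\|W_0\|+2\kappa$ in place of $\|W_0\|$ in the definitions of $A$ and $B$.

Sums over $j$ run over $j\ne y_i$. We have $\ell_i=\ln(1+\sum_je^{-h_{ij}})$. The softmax probabilities $p_{ij}=e^{-h_{ij}-\ell_i}$ satisfy
$$\nabla\ell_i=-\sum_jp_{ij}\nabla h_{ij},\qquad q_i:=\sum_jp_{ij}=1-e^{-\ell_i}.$$
Denote the full and batch averages of the $q_i$ by
$$G=\frac1n\sum_{i=1}^nq_i,\qquad Q_t=\frac1b\sum_{i\in\mathcal B_t}q_i(W_t).$$
Write $L_t=L(W_t)$ and $G_t=G(W_t)$, and let $\mathbb E_t$ be expectation given $\mathcal B_0,\dots,\mathcal B_{t-1}$. Thus $\mathbb E_tQ_t=G_t$.

Since $\frac12\min\{u,1\}\le1-e^{-u}\le\min\{u,1\}$ for $u\ge0$,
$$\tfrac12\min\{L,1/n\}\le G\le L,\qquad 0\le Q_t\le\min\{1,nL_t\}.\tag{3}$$
By (M1) and (M2), $\|\nabla\ell_i\|\le\sqrt2\,q_i$ and $-\langle\nabla\ell_i,U\rangle\ge\gamma_0q_i$. Averaging gives
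$$\|g_t\|\le\sqrt2\,Q_t,\qquad-\langle g_t,U\rangle\ge\gamma_0Q_t,\qquad\gamma_0G\le\|\nabla L\|\le\sqrt2\,G.\tag{4}$$
The batch indices are independent and $\frac1n\sum_i\|\nabla\ell_i\|^2\le\frac2n(\sum_iq_i)^2=2nG^2$. Hence
$$\mathbb E_t\|g_t\|^2\le\|\nabla L(W_t)\|^2+\frac{2n}bG_t^2\le\rho\,\|\nabla L(W_t)\|^2.\tag{5}$$

### C.2 Preparatory Lemmas

In the first lemma, $S_t=\sum_{k<t}Q_k$ plays the role of the perceptron's mistake count.

**Lemma C.1 (Perceptron bound).** For every sequence of batches and every $t$, we have $S_t\le\max\{A,\varepsilon t/8\}$.

*Proof.* Let $H=\ln(8K/\varepsilon)>0$. Since $p_{ij}\le e^{-h_{ij}}$, we have $p_{ij}(h_{ij}-H)\le p_{ij}e^{h_{ij}-H}\le e^{-H}$. So (M3) gives
$$-\langle\nabla\ell_i(W),W\rangle\le\sum_jp_{ij}(h_{ij}+2\kappa)\le(H+2\kappa)q_i+\varepsilon/8.$$
Expanding the square and using $\|g_k\|^2\le2Q_k$,
$$\|W_{k+1}\|^2\le\|W_k\|^2+2\eta\big[(H+2\kappa+\eta)Q_k+\varepsilon/8\big].$$
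Suppose $S_t>\varepsilon t/8$. Summing this inequality, and the middle inequality of (4), over $k<t$ gives
$$\|W_t\|^2\le\|W_0\|^2+2\eta(1+H+2\kappa+\eta)S_t,\qquad\|W_t\|\ge\langle W_t,U\rangle\ge\gamma_0\eta S_t-\|W_0\|.$$
If the last expression is negative, then $S_t<\|W_0\|/(\gamma_0\eta)\le A$. Otherwise, square it, compare the two bounds and divide by $\eta S_t$. This gives $\gamma_0^2\eta S_t\le2(1+H+2\kappa+\eta+\gamma_0\|W_0\|)$, so again $S_t\le A$. ∎

The next lemma holds for steps of any length.

**Lemma C.2 (The logarithm of the loss).** For all $W$ and $V$,
$$\Big|\ln\frac{L(W+V)}{L(W)}\Big|\le\sqrt2\,\|V\|,\qquad\ln\frac{L(W+V)}{L(W)}\le\frac{\langle\nabla L(W),V\rangle}{L(W)}+(1+\beta)\|V\|^2.$$

*Proof.* The first bound holds because $\|\nabla L\|\le\sqrt2\,L$. For the second, differentiate along $s\mapsto W+sV$. By (M1) and (M4), for almost every $s$,
$$\ell_i''=\sum_jp_{ij}\big((h_{ij}')^2-h_{ij}''\big)-(\ell_i')^2\le(2+\beta)\|V\|^2q_i.$$
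Since $G\le L$, we get $(\ln L)''\le L''/L\le(2+\beta)\|V\|^2$. The function $(\ln L)'$ is Lipschitz on $[0,1]$, so we may integrate twice. ∎

The last lemma expresses the upward drift of $1/L$. Let $\mu=\gamma_0^2\eta/5$.

**Lemma C.3 (Drift of the reciprocal loss).** If $L_t\le\tilde L$, then
$$\mathbb E_t\exp\Big(\frac{\tilde L}{L_t}-\frac{\tilde L}{L_{t+1}}\Big)\le e^{-\mu\tilde L}.$$

*Proof.* Set
$$Y=\frac{\tilde L}{L_t}\ln\frac{L_{t+1}}{L_t},\qquad D=\frac{\eta\tilde L\,\|\nabla L(W_t)\|^2}{L_t^2}.$$
Since $1-1/x\le\ln x$, the exponent on the left of the claim is at most $Y$. Apply Lemma C.2 with $V=-\eta g_t$. Its first bound, with (2)–(4), gives
$$|Y|\le\frac{\sqrt2\,\eta\tilde L\,\|g_t\|}{L_t}\le2n\eta\tilde L\le\sqrt2.$$
Its two bounds, with (5) and (2), give respectively
$$\mathbb E_tY^2\le2\eta\rho\tilde L\,D\le\frac D8,\qquad\mathbb E_tY\le-D+(1+\beta)\eta\rho L_t\,D\le-\frac{15}{16}D.$$
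For $|y|\le3/2$, we have $e^y-1-y\le\frac{y^2}2\sum_{k\ge0}(|y|/3)^k\le y^2$. Therefore
$$\mathbb E_te^Y\le1-\tfrac{13}{16}D\le e^{-13D/16}.$$
Finally, $L_t\le1/n$, so (3) and (4) give $\|\nabla L(W_t)\|\ge\gamma_0L_t/2$. Thus $\frac{13}{16}D\ge\frac{13}{64}\gamma_0^2\eta\tilde L\ge\mu\tilde L$. ∎

### C.3 Proof of Theorem 4.1

> **Proof Roadmap.** Before time $\tau$, the sum $S_t$ tends to grow faster than Lemma C.1 allows, so $\tau$ is unlikely to be large. After time $\tau$, inequality (1) supplies the hypothesis of Lemma C.3 for as long as it holds. Each of the two claims fails with probability at most $\delta/2$.

**Entrance.** On $\{\tau>k\}$ we have $L_k>\varepsilon$. Since $\varepsilon\le1/n$, (3) gives $G_k\ge\varepsilon/2$. As $Q_k\in[0,1]$, on this event
$$\mathbb E_ke^{-Q_k}\le1-G_k/2\le e^{-\varepsilon/4}.$$
Conditioning successively on the past at times $k=N-1,\dots,0$ yields
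$$\mathbb E\big[e^{-S_N}\mathbf 1_{\{\tau\ge N\}}\big]\le e^{-\varepsilon N/4}.$$
But $\varepsilon N/8\ge A$, so Lemma C.1 gives $S_N\le\varepsilon N/8$ on every trajectory. Hence
$$\mathbb P(\tau\ge N)\le e^{-\varepsilon N/8}\le e^{-\Lambda}\le\delta/2.$$

**Stability and rate.** Condition on an event $\{\tau=k\}$ of positive probability. This event depends only on $\mathcal B_0,\dots,\mathcal B_{k-1}$. For $t\ge k$, define
$$Z_t=\exp\Big(1+\mu\tilde L\,(t-k)-\frac{\tilde L}{L_t}\Big).$$
Inequality (1) says exactly that $Z_t\le1$. Let $\sigma$ be the first $t\ge k$ with $Z_t>1$.

For $k\le t<\sigma$, (1) gives $L_t\le\tilde L$, so $\mathbb E_tZ_{t+1}\le Z_t$ by Lemma C.3. Thus $(Z_{t\wedge\sigma})_{t\ge k}$ is a nonnegative supermartingale, and
$$\mathbb P(\sigma\le t\mid\tau=k)\le\mathbb E[Z_{t\wedge\sigma}\mid\tau=k]\le\mathbb E[Z_k\mid\tau=k]\le e^{1-\tilde L/\varepsilon}\le e^{1-\Lambda}=\delta/2.$$
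Let $t\to\infty$ and average over $k$. The probability that $\tau<\infty$ and (1) ever fails is at most $\delta/2$. Adding the two failure probabilities proves the theorem. ∎

### C.4 Proof of Corollary 4.2

Let $M=\max\{16(1+\beta)\rho,\sqrt2\,n\}$. Since $\eta=cT\ge n/M$, the threshold $\tilde L=1/(M\eta)$ satisfies (2). Apply the theorem with $\varepsilon=1/(M\Lambda\eta)$.

From $1+\ln\eta\le\eta$ we get $\eta A\le2(2\eta+B)/\gamma_0^2$. Also $\Lambda\ge1$ and $\gamma_0\le1$. So, with probability at least $1-\delta$,
$$\tau\le N-1<8M\Lambda\max\{\eta A,\eta\Lambda\}\le\frac{32M\Lambda^2cT}{\gamma_0^2}+\frac{16M\Lambda B}{\gamma_0^2}\le\frac T4+\frac T4.$$
On the same event, (1) gives $1/L(W_T)\ge\gamma_0^2\eta T/10=\gamma_0^2cT^2/10$. ∎

## Appendix D: Proofs for Two-Layer Neural Networks

### D.1 Notation

Use the variable $\theta=W/\sqrt m$. Since $\nabla_\theta=\sqrt m\,\nabla_W$, SGD in $W$ with stepsize $m\eta$ is SGD in $\theta$ with stepsize $\eta$.

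Fix a sample $(x,y)$ and a class $j\ne y$. Let $\theta_{rk}\in\mathbb R^d$ be column $k$ of block $r$, and put $z_{rk}=\sqrt m\,\langle x,\theta_{rk}\rangle$. The margin and its nonzero partial gradients are
$$h=\frac1m\sum_{r=1}^ma_r\big(\phi(z_{ry})-\phi(z_{rj})\big),\qquad\nabla_{\theta_{ry}}h=\frac{a_r\phi'(z_{ry})}{\sqrt m}\,x,\qquad\nabla_{\theta_{rj}}h=-\frac{a_r\phi'(z_{rj})}{\sqrt m}\,x.$$

### D.2 Proof of Theorem 5.2 and Corollary 5.3

We check the four conditions of Section C.1 in the variable $\theta$.

**(M1)** There are $2m$ nonzero partial gradients, each of norm at most $1/\sqrt m$.

**(M2)** Take the unit vector $U=(a_rW_*/\sqrt m)_{r=1}^m$, and put $s=W_*^\top x$, so that $|s_j|\le1$. Then $\langle\nabla h,U\rangle$ is the average over $r$ of $u_rs_y-v_rs_j$, where $u_r=\phi'(z_{ry})$ and $v_r=\phi'(z_{rj})$ lie in $[\alpha,1]$. Each term satisfies
$$u_rs_y-v_rs_j=u_r(s_y-s_j)+(u_r-v_r)s_j\ge\alpha\gamma-(1-\alpha)\ge\tilde\gamma_0.$$

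**(M3)** The quantity $\langle\nabla h,\theta\rangle$ is obtained from $h$ by replacing each $\phi(z)$ with $z\phi'(z)$. This changes the value by at most $2\kappa$.

**(M4)** Each $\nabla_{\theta_{rk}}h$ depends only on $\theta_{rk}$, and is $\tilde\beta$-Lipschitz in it. Summing squares shows that $\nabla h$ is $\tilde\beta$-Lipschitz.

Appendix C therefore applies with $\tilde\gamma_0$ in place of $\gamma_0$, with $\beta=\tilde\beta$, and with initial point $W_0/\sqrt m$. The threshold $\tilde L^{NN}$ satisfies (2), so Section C.3 proves Theorem 5.2. Section C.4 proves Corollary 5.3. ∎
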